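\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{A short proof of optimal preconditioning for the linear layer\\ in the finite neuron method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Park, Xu, and Xu constructed a preconditioner $P$ for the Galerkin matrix $K$ of a one-dimensional shallow ReLU network with $n$ neurons.
They proved that $\kappa(PK)$ is bounded independently of the network and that $P$ can be applied in $O(n)$ operations.
We give short, self-contained proofs of both statements under the same hypotheses.
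The first follows from a one-line identity showing that $P=K^{-1}$, so that $\kappa(PK)=1$.
For the second, we cut the interval at the nodes of two neurons and find that $K_{ij}$, for $i\le j$, is the inner product of a vector in $\R^4$ depending only on $i$ with one depending only on $j$.
Gaussian elimination then takes linear time.
This argument needs no change of basis, and it treats both orientations of the neurons and all configurations of exterior nodes at once.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
The finite neuron method~\cite{Xu:2020} solves an elliptic problem by minimizing its energy over shallow neural networks.
Once the nonlinear layer is fixed, the linear layer is determined by a system $Kc=\beta$.
The matrix $K$ is dense and badly conditioned: for $L^2$-approximation with $n$ equally spaced ReLU neurons on an interval, its condition number grows like $n^4$~\cite{HSTX:2022}.

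Park, Xu, and Xu~\cite{PXX:2022} removed this obstacle in one dimension.
Their main theorem~\cite[Theorem~3.2]{PXX:2022} states that a certain preconditioner $P$ satisfies $\kappa(PK)=O(1)$, uniformly in the number, weights, and biases of the neurons.
Their Appendix~A shows that $P$ can be applied in $O(n)$ operations.
The proof enlarges the network space to a finite element space, computes two changes of basis that lead to the hat functions, and returns to the network space by an eigenvalue comparison lemma.
The operation count uses a sparse solve for one change of basis, a tridiagonal solve, and a boundary correction with three cases according to the number of nodes outside the interval.

Exact solvers of linear cost were later given by Cai, Doktorova, Falgout, and Herrera.
They showed that the stiffness matrix of a pure diffusion problem has a tridiagonal inverse~\cite[Lemma~5.1]{CDFH:2024a}.
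For diffusion--reaction problems they reduced the system to a tridiagonal one by taking second differences~\cite{CDFH:2024b}; see also~\cite[Section~4.2]{CH:2026}.
In these formulas all neurons face the same way and the first node is the left endpoint, whereas~\cite{PXX:2022} imposes neither restriction.

The purpose of this note is to prove the full result of~\cite{PXX:2022} more simply.
We first observe that $P$ is exactly $K^{-1}$.
This comes from composing two identities that are already in~\cite{PXX:2022}, although the conclusion is not drawn there.
It makes the comparison lemma and the explicit change-of-basis formulas unnecessary.
It also shows that the substance of the result is the operation count, for which we take a different route.
Every neuron is affine on each side of its node, so every entry of $K$ is a sum of three terms, and regrouping them shows that $K$ is semiseparable.
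Ordinary Gaussian elimination, applied to $K$ itself, then replaces all three solves of~\cite{PXX:2022}.

Linear-time elimination for semiseparable matrices is classical~\cite{GKK:1985}, and the recursion we use is known from~\cite{AC:2020,FAAA:2017}; we include its short proof.
The closest precedent for our formula for $K$ is due to Andersen and Chen~\cite{AC:2020}.
They proved that the spline kernel is semiseparable, and its kernel matrices are the $L^2$ Gram matrices of truncated powers that all face the same way.
What we add is a formula valid for mixed orientations, exterior nodes, and any local bilinear form, together with its use in proving the result of~\cite{PXX:2022}.

Section~\ref{Sec:FNM} fixes the setting.
The condition number is determined in Section~\ref{Sec:Preconditioner} and the cost in Section~\ref{Sec:Implementation}.
Section~\ref{Sec:Conclusion} contains closing remarks.
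The only other theorem of~\cite{PXX:2022}, on single neuron problems, is reproved in Appendix~\ref{App:Neuron}.

\section{Finite neuron method}
\label{Sec:FNM}
This section recalls the problem and the hypotheses of~\cite{PXX:2022}.

\subsection{Model problem}
Let $\Omega=(0,1)$ and $f\in L^2(\Omega)$, and let $a(\cdot,\cdot)$ be a symmetric, continuous, coercive bilinear form on a Hilbert space $V\subset L^2(\Omega)$.
Typical examples are
\begin{equation}
\label{examples}
a(u,v)=\int_\Omega uv\,dx
\qquad\text{and}\qquad
a(u,v)=\int_\Omega(\alpha u'v'+uv)\,dx,
\end{equation}
where $\alpha$ is bounded and uniformly positive.
Fix $n$ neurons and their nodes,
\[
\psi_i(x)=\sigma(\omega_ix+b_i),\qquad x_i=-b_i/\omega_i,\qquad 1\le i\le n,
\]
where $\sigma(t)=\max\{0,t\}$ and $\omega_i\neq0$.
Minimizing $\frac12a(u,u)-\int_\Omega fu\,dx$ over $u=\sum_ic_i\psi_i$ amounts to solving
\begin{equation}
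\label{system}
Kc=\beta,\qquad K_{ij}=a(\psi_i,\psi_j),\qquad \beta_i=\int_\Omega f\psi_i\,dx.
\end{equation}
Let $m$ be the number of nodes in $\Omega$.
Throughout, we make the assumption~\cite[(3.3)]{PXX:2022}:
\begin{equation}
\label{nodes}
\begin{gathered}
\psi_i\not\equiv0\ \text{ on }\Omega\ \text{ for all }i,\qquad m\ge n-2,\\
0<x_1<\dots<x_m<1,\qquad x_{m+1},\dots,x_n\ \text{ are distinct points of }\R\setminus\Omega.
\end{gathered}
\end{equation}
In particular, $\psi_i(x)=\omega_i(x-x_i)$ on $\Omega$ for $i>m$.

\subsection{Gram matrices}
The points $x_1,\dots,x_m$ divide $[0,1]$ into $m+1$ closed cells.
Let $V_h$ be the space of continuous functions that are affine on each cell.
It has dimension $m+2$ and contains every $\psi_i$.
As in~\cite{PXX:2022}, it is understood that $V_h\subset V$.

For a column $U=[u_1,\dots,u_k]^\T$ of functions in $V_h$, write $\G(U)=[a(u_i,u_j)]_{i,j}$.
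By coercivity, $\G(U)$ is symmetric positive definite (SPD) when the $u_i$ are linearly independent.
By bilinearity, for any real matrix $C$ with $k$ columns,
\begin{equation}
\label{congruence}
\G(CU)=C\,\G(U)\,C^\T.
\end{equation}

\section{Optimal preconditioner for the linear layer}
\label{Sec:Preconditioner}
In this section, we define the preconditioner of~\cite{PXX:2022} and compute $\kappa(PK)$.
Put
\[
\Psi=[\psi_1,\dots,\psi_n]^\T,\qquad
\overline\Psi=[\psi_1,\dots,\psi_m,\,x,\,1-x]^\T,
\]
so that $K=\G(\Psi)$.
The following standard fact (cf.~\cite[Theorem~2.1]{HLXZ:2020}) is needed for the definition to make sense.

\begin{lemma}
\label{Lem:basis}
The entries of $\Psi$ are linearly independent, and those of $\overline\Psi$ form a basis of $V_h$.
\end{lemma}
\begin{proof}
In either list, for $i\le m$, the function $\psi_i$ is the only one whose slope jumps at $x_i$.
Hence a vanishing linear combination involves none of $\psi_1,\dots,\psi_m$.
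What remains is at most two nonconstant affine functions with distinct zeros, and these are independent.
Finally, $\overline\Psi$ has $m+2=\dim V_h$ entries.
\end{proof}

Let $\overline\Phi$ be the column of hat functions of $V_h$, and let $\overline K_\phi=\G(\overline\Phi)$, which is SPD.
By Lemma~\ref{Lem:basis}, there are unique matrices $R$ and $B$, with $B$ invertible, such that
\begin{equation}
\label{RB}
\Psi=R\,\overline\Psi,\qquad \overline\Phi=B\,\overline\Psi.
\end{equation}
By uniqueness, these are the matrices of~\cite[(3.7) and (3.13)]{PXX:2022}; we never need their entries.
The preconditioner~\cite[(3.15)]{PXX:2022} is
\begin{equation}
\label{P}
P=\big(R\,\overline P^{-1}R^\T\big)^{-1},\qquad \overline P=B^\T\overline K_\phi^{-1}B.
\end{equation}

\begin{theorem}
\label{Thm:preconditioner}
Under~\eqref{nodes}, the matrix $P$ is well defined and equals $K^{-1}$.
In particular, $\kappa(PK)=1$ for all $n$, $\omega$, and $b$.
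\end{theorem}
\begin{proof}
By~\eqref{RB} we have $\Psi=RB^{-1}\overline\Phi$, so~\eqref{congruence} gives
\[
K=(RB^{-1})\,\overline K_\phi\,(RB^{-1})^\T=R\,\overline P^{-1}R^\T.
\]
This matrix is SPD by Lemma~\ref{Lem:basis}, and its inverse is $P$.
\end{proof}

\section{Implementation of the optimal preconditioner}
\label{Sec:Implementation}
By Theorem~\ref{Thm:preconditioner}, applying $P$ means solving~\eqref{system}.
In this section, we do so in $O(n)$ operations.

We call $a$ \emph{local} if $a=\sum_Ia_I$ on $V_h$, where $I$ runs over the cells and $a_I$ is a symmetric bilinear form that depends only on the restrictions of its arguments to $I$.
Identifying an affine function $\omega x+b$ with the vector $[\omega,b]^\T$, we represent $a_I$ by a symmetric $2\times2$ \emph{element matrix} $A_I$.
The forms~\eqref{examples} are local.

The operation count in~\cite[Appendix~A]{PXX:2022} assumes that $\overline K_\phi$ is given and is tridiagonal, with the hat functions ordered from left to right.
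That assumption implies locality.
Indeed, when $a(u,v)$ is expanded in the nodal values of $u$ and $v$, each nonzero term involves only endpoints of a single cell and can be assigned to that cell.
This also produces each $A_I$ in $O(1)$ operations.

\subsection{Structure of the matrix}
Set $t_i=x_i$ for $i\le m$ and $t_i=1$ for $i>m$, so that $t_1\le\dots\le t_n$.
Each neuron is given by two affine functions $\ell_i,r_i\in\R^2$:
\[
\psi_i=\ell_i\ \text{ on }[0,t_i],\qquad \psi_i=r_i\ \text{ on }[t_i,1].
\]
For $i\le m$, one of them is $[\omega_i,b_i]^\T$ and the other is zero.
For $i>m$, we take both to be $[\omega_i,b_i]^\T$.
Let $A_i$ be the sum of the element matrices of the cells in $[0,t_i]$, and let $A$ be the sum over all cells.

\begin{lemma}
\label{Lem:structure}
If $a$ is local, then $K_{ij}=p_i^\T q_j$ for all $i\le j$, where $p_i,q_j\in\R^4$ are given by
\[
p_i=\begin{bmatrix}A_i(\ell_i-r_i)\\ r_i\end{bmatrix},\qquad
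q_j=\begin{bmatrix}\ell_j\\ A_j\ell_j+(A-A_j)r_j\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
Summing separately over the cells in $[0,t_i]$, $[t_i,t_j]$, and $[t_j,1]$ gives
\[
K_{ij}=\ell_i^\T A_i\ell_j+r_i^\T(A_j-A_i)\ell_j+r_i^\T(A-A_j)r_j=p_i^\T q_j.\qedhere
\]
\end{proof}

\subsection{Elimination in linear time}
Gaussian elimination preserves the structure just found.
This is the known recursion mentioned in the introduction~\cite{AC:2020,FAAA:2017}.

\begin{lemma}
\label{Lem:elimination}
Let $K\in\R^{n\times n}$ be SPD with $K_{ij}=p_i^\T q_j$ for $i\le j$, where the vectors $p_i,q_j\in\R^s$ are given.
Then $Kc=\beta$ can be solved in $O(s^2n)$ arithmetic operations.
\end{lemma}
\begin{proof}
Write $K=LDL^\T$, with $L$ unit lower triangular and $D=\operatorname{diag}(d_i)$, $d_i>0$.
We construct vectors $w_i\in\R^s$ such that $L_{ji}=w_i^\T q_j$ for all $j\ge i$.
Suppose that $w_k$ and $d_k$ have been found for $k<i$, and put
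\[
z_i=p_i-\Big(\sum_{k<i}d_kw_kw_k^\T\Big)q_i.
\]
Then, for $j\ge i$,
\[
d_iL_{ji}=K_{ij}-\sum_{k<i}d_kL_{ik}L_{jk}=z_i^\T q_j.
\]
The case $j=i$ gives $d_i=z_i^\T q_i$, and $w_i=z_i/d_i$ has the required property.
The triangular systems $Ly=\beta$ and $L^\T c=D^{-1}y$ now read
\[
y_i=\beta_i-q_i^\T\sum_{k<i}y_kw_k,\qquad
c_i=\frac{y_i}{d_i}-w_i^\T\sum_{j>i}c_jq_j.
\]
We compute $z_i,d_i,w_i,y_i$ for increasing $i$, and then $c_i$ for decreasing $i$.
The sums defining $z_i$, $y_i$, and $c_i$ each gain one term per step, so a step costs $O(s^2)$ operations.
\end{proof}

\begin{theorem}
\label{Thm:cost}
Assume~\eqref{nodes}, and let $a$ be local with given element matrices; in particular, it suffices that $\overline K_\phi$ be given and tridiagonal.
Then $P\beta$ can be computed in $O(n)$ arithmetic operations for every $\beta\in\R^n$, with an absolute implied constant.
\end{theorem}
\begin{proof}
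The matrices $A_i$ and $A$ are running sums, so all the vectors in Lemma~\ref{Lem:structure} are obtained in $O(n)$ operations.
Lemma~\ref{Lem:elimination} with $s=4$ then yields $K^{-1}\beta=P\beta$.
\end{proof}

\begin{remark}
\label{Rem:diagonal}
For $L^2$-approximation, \cite[Remark~3.3]{PXX:2022} considers the variant $P_{\rm diag}$ in which $\overline K_\phi$ is replaced by its diagonal in~\eqref{P}.
By~\eqref{congruence}, $P_{\rm diag}^{-1}$ is the Gram matrix of $\Psi$ for the form $\tilde a$ on $V_h$ whose matrix in the hat basis is $\operatorname{diag}(\overline K_\phi)$.
If $v\in V_h$ has end values $\xi,\eta$ on a cell of length $h$, that cell contributes $\frac h3(\xi^2+\xi\eta+\eta^2)$ to $a(v,v)$ and $\frac h3(\xi^2+\eta^2)$ to $\tilde a(v,v)$.
Hence $\frac12\tilde a(v,v)\le a(v,v)\le\frac32\tilde a(v,v)$, and $\kappa(P_{\rm diag}K)\le3$.
Since $\tilde a$ is local, Theorem~\ref{Thm:cost} covers $P_{\rm diag}$ as well.
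\end{remark}

\begin{remark}
\label{Rem:ReLUk}
Lemma~\ref{Lem:structure} uses only that each neuron has two pieces taken from a fixed space of small dimension.
For neurons $\sigma(\omega_ix+b_i)^k$ and the forms~\eqref{examples}, it holds verbatim when $\ell_i,r_i\in\R^{k+1}$ are the coefficient vectors of the two polynomial pieces and the element matrices have order $k+1$.
If these neurons are linearly independent and ordered so that $t_1\le\dots\le t_n$, then Lemma~\ref{Lem:elimination} with $s=2k+2$ solves~\eqref{system} from the element matrices in $O(k^2n)$ operations.
\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}
The preconditioner of Park, Xu, and Xu is the exact inverse of the matrix of the linear layer.
It can be applied in linear time because each neuron has only two affine pieces.
Theorems~\ref{Thm:preconditioner} and~\ref{Thm:cost} together recover their result under their hypotheses, with the bound $O(1)$ replaced by the value $1$.

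\subsection{Limitations and future directions}
As in~\cite{PXX:2022}, the theorems concern exact arithmetic, and the operation count starts from sorted nodes and known cell integrals.
We have not analyzed rounding errors or run experiments.
Since $K$ is ill-conditioned, the floating-point accuracy of the recursion in Lemma~\ref{Lem:elimination} should be compared with that of the hat-basis implementation before it is used in training.
The argument also relies on the linear order of the nodes, and it says nothing about higher dimensions.

\appendix
\section{Single neuron problems}
\label{App:Neuron}
This appendix is independent of the preceding sections and reproves~\cite[Theorem~4.2]{PXX:2022}.
The proof given there computes the gradient and pairs it with the parameter vector.
The usual scaling argument for homogeneous functionals reaches the same identity without computing the gradient.

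Let $\Omega\subset\R^d$ be a bounded domain, let $F\in L^2(\Omega)$, and let $a$ be a symmetric coercive bilinear form on a space containing the neurons $\psi(x)=\sigma(\omega\cdot x+b)$.
Define
\[
E(\omega,b)=\frac12a(\psi,\psi)-\int_\Omega F\psi\,dx.
\]

\begin{theorem}
If $(\omega,b)$ is a critical point of $E$ and $\psi\not\equiv0$ on $\Omega$, then $E(\omega,b)<E(\mathbf 0,0)$.
\end{theorem}
\begin{proof}
For $t>0$, the homogeneity of $\sigma$ gives $E(t\omega,tb)=\frac{t^2}2a(\psi,\psi)-t\int_\Omega F\psi\,dx$.
The derivative vanishes at $t=1$, so $\int_\Omega F\psi\,dx=a(\psi,\psi)$.
Therefore $E(\omega,b)=-\frac12a(\psi,\psi)<0=E(\mathbf 0,0)$.
\end{proof}

\end{document}
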